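# When Is Smoothing Advantageous in the Principal Components Analysis of Finitely Many Curves?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large sample expansions suggest that a small roughness penalty improves functional principal components analysis when the successive eigenfunctions are increasingly rough. We prove that, for Gaussian curves, this condition is sufficient for every number of curves and every leading principal subspace, in finite or infinite dimension and without any eigenvalue gap. In finite dimension it is also necessary if the conclusion is to hold for all spectra. If the sample paths have infinite roughness, no ordering is needed and the gain is identified to first order. Two related large sample predictions, on intermediate eigenfunctions and on the estimation of a new curve, are shown to fail in finite samples. The main tool is a correlation inequality for the orthogonal Harish-Chandra–Itzykson–Zuber distribution.

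**Key words:** functional principal components analysis, roughness penalty, finite sample risk, hybrid splines, correlation inequality, Dyson Brownian motion.

## 1 Introduction

This paper compares the exact risks of smoothed and unsmoothed principal components analysis (PCA) when the number $n$ of curves is fixed. The smoothed estimate is that of Silverman (1996). For sampled noisy curves it also solves the rank constrained regularization problem of Besse *et al.* (1997), as observed by Cardot (2000).

The benefit of smoothing was examined by Pezzulli & Silverman (1993), Silverman (1996) and Cardot (2000) through formal expansions for large $n$ and a small smoothing parameter. Cardot (2000, section 4) draws two conclusions from them. Smoothing improves the eigenfunctions if their roughness increases with their index, and it always improves the estimation of a new curve. These expansions require a sampling error much smaller than the eigenvalue gaps, so they describe the case where PCA is already accurate. We ask what remains true when curves are few and the empirical eigenfunctions may be far from the true ones.

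Later work does not settle this. The theory of Silverman's estimate in Qi & Zhao (2011) and Lakraj & Ruymgaart (2017) is asymptotic. The nonasymptotic bounds of Reiss & Wahl (2020) and the minimax rates of Bourarach *et al.* (2026) hold up to constants, and so cannot give the sign of a difference of risks. Sun (2026) proves that another modification of PCA lowers the risk, for sufficiently large $n$. Our statements are closer in form to the theorem of Hoerl & Kennard (1970) that a small ridge penalty improves on least squares. Here, however, the estimate is nonlinear and its risk has no usable closed form.

The sign is obtained from an inequality which we believe to be new, and which is proved with the eigenvector flow of Bourgade & Yau (2017). Evolution equations for mixed moments of this flow were studied by Benigni (2021) and Marcinek & Yau (2022). In general they do not preserve positivity. We recover positivity for the moments we need by eliminating the others through a martingale.

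Section 2 describes the model and the estimates. Section 3 contains the inequality and the cases where smoothing is advantageous, and section 4 gives three cases where it is harmful. The proofs are gathered in section 5.

## 2 Model and estimation

### 2.1 Notations

Let $\mathcal H$ be a real separable Hilbert space of dimension $r$, $2\le r\le\infty$, and write $x\otimes y(h)=\langle x,h\rangle y$. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$. Roughness is measured by the form
$$[x,y]=\langle G^{1/2}x,G^{1/2}y\rangle ,$$
where $G$ is a nonnegative self-adjoint operator, possibly unbounded. The usual choice is $[x,x]=\int_0^1 (x^{(m)})^2$. For $\rho\ge0$, put $H_\rho=(I+\rho G)^{-1}$. Derivatives at $\rho=0$ are right derivatives.

### 2.2 Model

We observe curves $Y_1,\dots,Y_n\in\mathcal H$ and assume throughout:

$(\mathbf A_1)$ *The $Y_i$ are independent centered Gaussian variables with covariance $\Sigma=\sum_a\lambda_a\,\phi_a\otimes\phi_a$, where $(\phi_a)$ is an orthonormal basis, $\lambda_1\ge\lambda_2\ge\dots>0$, and $g_a=[\phi_a,\phi_a]<\infty$ for all $a$.*

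An unknown mean is handled by centering, which replaces $n$ by $n-1$. The ordering condition is

$(\mathbf A_2)$ *$g_1\le g_2\le\cdots$, and these numbers are not all equal.*

It does not require $G$ and $\Sigma$ to commute. For the estimation of curves we also use

$(\mathbf A_3)$ *$r<\infty$ and $Y_i=Z_i+\epsilon_i$, where all $Z_i,\epsilon_i$ are independent centered Gaussian variables with covariances $\Gamma$ and $\tau^2I$ respectively, and $\tau>0$.*

In Cardot (2000), $\mathcal H$ is a spline space and $Y_i$ is the least squares fit of a curve observed at $p$ points with white noise of variance $\sigma^2$. His Gaussian model satisfies $\mathbf A_1$. With the discrete inner product $p^{-1}\sum_jx(t_j)y(t_j)$ it also satisfies $\mathbf A_3$, with $\tau^2=\sigma^2/p$.

Inside an eigenspace of $\Sigma$, the basis can be chosen so that the $g_a$ are equal (Schur–Horn theorem). Hence $\mathbf A_2$ only concerns the average roughness of each eigenspace. Under $\mathbf A_3$, all the pure noise directions enter through one average.

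### 2.3 Construction of the estimates

Fix $q$ with $1\le q\le n$ and $q<r$, and let $S=\sum_iY_i\otimes Y_i$. The smoothed eigenfunctions $v_1,\dots,v_q$ solve
$$Sv_j=m_j(I+\rho G)v_j,\qquad \langle v_j,v_k\rangle+\rho[v_j,v_k]=\delta_{jk},\tag{1}$$
for the $q$ largest values $m_j$. They are the images by $H_\rho^{1/2}$ of the first $q$ eigenvectors of $H_\rho^{1/2}SH_\rho^{1/2}$. Let $\Pi_\rho$ be the orthogonal projection onto their span, so that $\Pi_0$ is ordinary PCA. Let
$$B_\rho=\sum_{j\le q}v_j\otimes v_j .$$
The fitted curves $z_i=B_\rho Y_i$ minimize $\sum_i(\|Y_i-z_i\|^2+\rho[z_i,z_i])$ among families of rank at most $q$.

Write $P_s=\sum_{a\le s}\phi_a\otimes\phi_a$. Let $F=\sum_af_a\,\phi_a\otimes\phi_a$, where $f_1\ge f_2\ge\dots\ge0$ are not all equal and $f_a\to0$ if $r=\infty$. We consider the risk
$$R(\rho)=\mathbb E\operatorname{tr}F(P_q-\Pi_\rho).$$
For $F=2P_q$ it equals $\mathbb E\|\Pi_\rho-P_q\|_2^2$. For $F=\Sigma$ it is the excess reconstruction error.

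## 3 The effect of smoothing for a fixed number of curves

### 3.1 A correlation inequality

For $r<\infty$ and nonincreasing vectors $\alpha,\beta\in\mathbb R^r$, let $\mu_{\alpha,\beta}$ be the probability on the orthogonal group whose density with respect to Haar measure is proportional to
$$\exp\Big(\tfrac12\sum_{a,j}\alpha_a\beta_jU_{aj}^2\Big).$$
The empirical eigenvectors have a law of this form, given the empirical eigenvalues (lemma 5.1).

**Theorem 3.1** *Let $M$ be a diagonal matrix and $N$ a symmetric matrix, both with nonincreasing diagonals. Then, for all $j\ne k$,*
$$\int (U^\top MU)_{jk}\,(U^\top NU)_{jk}\;d\mu_{\alpha,\beta}(U)\ \ge\ 0 .$$
*The integral depends on $N$ only through its diagonal, whether or not the diagonals are ordered.*

### 3.2 Estimation of the principal subspaces

The expected roughness of a sample path is $\sum_a\lambda_ag_a$. We first suppose it finite, which is automatic when $r<\infty$.

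**Theorem 3.2** *Under $\mathbf A_1$ and $\mathbf A_2$, if $\sum_a\lambda_ag_a<\infty$, then $R'(0)$ exists and*
$$R'(0)\le-2\sum_{a<b}(f_a-f_b)(g_b-g_a)\,\mathbb E\langle\Pi_0\phi_a,\phi_b\rangle^2<0.\tag{2}$$

For $F=2P_q$, the bound implies
$$R'(0)\le-(g_{q+1}-g_q)\,\mathbb E\sum_{j\le q}\sin^2(2\theta_j),$$
where the $\theta_j$ are the principal angles between the true subspace and its unsmoothed estimate.

For rough sample paths the ordering plays no role.

**Theorem 3.3** *Under $\mathbf A_1$, if $\sum_a\lambda_ag_a=\infty$, then as $\rho\to0$,*
$$R(0)-R(\rho)\ \sim\ \operatorname{tr}\big(\Sigma(I-H_\rho^2)\big)\ \mathbb E\sum_{j\le q}\frac{\langle Fu_j,u_j\rangle}{l_j},$$
*where $(l_j,u_j)$ are the ordered eigenelements of $S$. The expectation is finite and positive, and $(R(0)-R(\rho))/\rho\to+\infty$.*

This applies, for instance, to Brownian motion with any derivative penalty. Together, the two theorems show that **under $\mathbf A_1$ and $\mathbf A_2$ alone, for every $n\ge q$, one has $R(\rho)<R(0)$ for all sufficiently small $\rho>0$.**

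The restriction to small $\rho$ disappears when the penalty commutes with the covariance. An example is a periodic stationary process with decreasing spectrum and a periodic derivative penalty.

**Theorem 3.4** *Under $\mathbf A_1$ and $\mathbf A_2$, if $G\phi_a=g_a\phi_a$ for all $a$, then $R(\rho)<R(0)$ for every $\rho>0$.*

**Remark:** outside theorem 3.4, the range of advantageous values of $\rho$ depends on $n$ and on the unknown covariance. We make no claim about values of $\rho$ selected from the data.

### 3.3 Estimation of the curves

Under $\mathbf A_3$, let $Y_0=Z_0+\epsilon_0$ be a new independent curve, and define
$$L(\rho)=\mathbb E\|B_\rho Y_0-Z_0\|^2,\qquad L_n(\rho)=\frac1n\sum_{i=1}^n\mathbb E\|B_\rho Y_i-Z_i\|^2 .$$
These correspond to the criteria (36) and (43) of Cardot (2000), the first of which treats one component at a time.

**Theorem 3.5** *Under $\mathbf A_1$, $\mathbf A_2$ and $\mathbf A_3$, whatever the rank of $\Gamma$,*
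$$L'(0)<-2\tau^2(g_1+\dots+g_q)\qquad\text{and}\qquad L_n'(0)<0 .$$

Cardot's approximation (40) gives the slope $-2\tau^2g_j$ for component $j$. Under $\mathbf A_2$, the sum of these approximate slopes is thus an upper bound for every $n$.

## 4 When is smoothing harmful?

In this section $r$ is finite. We first show that $\mathbf A_2$ cannot be replaced by a weaker condition on the eigenfunctions.

**Proposition 4.1** *Fix $G$, the basis $(\phi_a)$ and $n\ge q$, and take $F=2P_q$. If $g_q>g_{q+1}$, there exist $\lambda_1>\dots>\lambda_r>0$ for which $R'(0)>0$.*

Consequently, for any $n\ge r-1$, one has $R'(0)\le0$ for all spectra and all $q$ if and only if $g_1\le\dots\le g_r$.

Theorem 3.2 covers the first eigenfunction and all leading subspaces. It does not extend to the other eigenfunctions taken separately.

**Proposition 4.2** *Let $r=3$, $n\ge3$ and $J(\rho)=\mathbb E\sin^2\angle(v_2,\phi_2)$. As $\Sigma\to I$ with fixed eigenfunctions,*
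$$J'(0)\to\frac{2g_2-g_1-g_3}{30}.$$

Take $(g_1,g_2,g_3)=(0,2,3)$. For every $n\ge3$ there are then distinct eigenvalues such that a small penalty improves the first eigenfunction and the leading plane, but damages the second eigenfunction.

Finally, the estimation of a new curve is not always improved.

**Proposition 4.3** *Under $\mathbf A_1$ and $\mathbf A_3$, let $q=1$, $n\ge3$ and $\Gamma=\gamma\,\phi_1\otimes\phi_1$. If $(r-n+2)g_1>\operatorname{tr}G$, then $L'(0)>0$ for all sufficiently large $\gamma$.*

The condition holds, for example, if $G=\phi_1\otimes\phi_1$ and $n\le r$. Propositions 4.2 and 4.3 do not contradict expansions in which $n\to\infty$ with everything else fixed.

## 5 Proofs

### 5.1 The correlation inequality

**Proof** *of theorem 3.1*

The law $\mu_{\alpha,\beta}$ is invariant under changes of sign of the rows of $U$. Averaging over them leaves $M$ unchanged and replaces $N$ by its diagonal. This proves the last assertion, and we may take $N$ diagonal. By continuity we may also suppose $\alpha_1>\dots>\alpha_r$.

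Let $X$ be a symmetric Gaussian matrix with mean $\operatorname{diag}(\alpha)$ and independent entries, of variance 1 above the diagonal and 2 on it. Its density is proportional to $\exp(-\operatorname{tr}(X-\operatorname{diag}\alpha)^2/4)$. Given its ordered eigenvalues $\beta$, its eigenvector matrix therefore has law $\mu_{\alpha,\beta}$, up to the signs of the columns. These signs do not affect the integrand.

We use theorem 2.3 of Bourgade & Yau (2017), with time rescaled. It states that $X$ has the law of $U(1)\operatorname{diag}(x(1))U(1)^\top$, where $x(t)$ is a random continuous path in $\{x_1>\dots>x_r\}$ and, given this path, the columns of the orthogonal matrix $U(t)$ solve
$$du_j=\sum_{k\ne j}\frac{u_k\,dW_{jk}}{x_j-x_k}-\frac12\sum_{k\ne j}c_{jk}u_j\,dt,\qquad U(0)=I .$$
Here $c_{jk}=(x_j-x_k)^{-2}$, and the $W_{jk}=W_{kj}$, $j<k$, are independent standard Brownian motions.

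Fix the path $x$, so that the $c_{jk}$ are bounded continuous functions on $[0,1]$. Expectations below are conditional on this path. Write $\hat M=U^\top MU$, $\hat N=U^\top NU$ and
$$a_{jk}(t)=\mathbb E\,\hat M_{jk}(t)\hat N_{jk}(t),\qquad j\ne k .$$
It suffices to prove $a_{jk}(1)\ge0$. Indeed $x(1)$ has a positive density, so the theorem follows for almost every $\beta$, and then for every $\beta$ by continuity.

For $j<k$, let $\partial_{jk}$ be the derivation defined by $\partial_{jk}u_j=u_k$, $\partial_{jk}u_k=-u_j$, and zero on the other columns. For a polynomial $h(U)$, Itô's formula gives
$$dh=\sum_{j<k}\frac{\partial_{jk}h}{x_j-x_k}\,dW_{jk}+\frac12\sum_{j<k}c_{jk}\,\partial_{jk}^2h\,dt.\tag{3}$$
For $i\notin\{j,k\}$ we have
$$\partial_{jk}\hat M_{jj}=-\partial_{jk}\hat M_{kk}=2\hat M_{jk},\quad \partial_{jk}\hat M_{jk}=\hat M_{kk}-\hat M_{jj},\quad \partial_{jk}\hat M_{ji}=\hat M_{ki},\quad \partial_{jk}\hat M_{ki}=-\hat M_{ji}.$$

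*Step 1: the expected diagonals remain ordered.* Define the symmetric matrix $\mathcal L(t)$ by $(\mathcal Ly)_j=\sum_{k\ne j}c_{jk}(y_k-y_j)$. By (3), the vector $\bar M=(\mathbb E\hat M_{jj})_j$ satisfies $\bar M'=\mathcal L\bar M$. The differences $z_i=\bar M_i-\bar M_{i+1}$ thus satisfy a linear system $z'=Az$, with
$$A_{ih}=\sum_{k\le h}(c_{ik}-c_{i+1,k})\quad(h<i),\qquad A_{ih}=\sum_{k>h}(c_{i+1,k}-c_{ik})\quad(h>i).$$
These off-diagonal coefficients are nonnegative because the $x_j$ are ordered. Since $z(0)\ge0$, we get $z(t)\ge0$. The same holds for $N$, so
$$s_{jk}(t):=(\bar M_j-\bar M_k)(\bar N_j-\bar N_k)\ge0 .$$

*Step 2: the equation for $a$.* Put $b_{jk}=\mathbb E(\hat M_{jj}-\hat M_{kk})(\hat N_{jj}-\hat N_{kk})$. Applying (3) to $\hat M_{jk}\hat N_{jk}$ gives
$$a_{jk}'=\sum_{i\ne j,k}\big\{c_{ji}(a_{ik}-a_{jk})+c_{ki}(a_{ji}-a_{jk})\big\}-4c_{jk}a_{jk}+c_{jk}b_{jk},\qquad a_{jk}(0)=0.\tag{4}$$

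*Step 3: elimination of $b$.* Fix $t$ and $j\ne k$. Let $y(s)$ solve $y'=-\mathcal Ly$ on $[0,t]$ with terminal value $y(t)=e_j-e_k$. By (3) and the symmetry of $\mathcal L$, the process $\sum_iy_i(s)\hat M_{ii}(s)$ is a bounded martingale with differential
$$2\sum_{h<i}\frac{(y_h-y_i)\hat M_{hi}}{x_h-x_i}\,dW_{hi}.$$
Its final value is $\hat M_{jj}(t)-\hat M_{kk}(t)$. The same statement holds for $N$, with the same function $y$. Itô's isometry therefore yields
$$b_{jk}(t)=s_{jk}(t)+4\int_0^t\sum_{h<i}c_{hi}(s)\,\big(y_h(s)-y_i(s)\big)^2\,a_{hi}(s)\,ds.\tag{5}$$

*Step 4: positivity.* Insert (5) into (4). The only negative coefficient in the equation for $a_{jk}'(t)$ is that of $a_{jk}(t)$, and it is bounded. For a large constant $C$, the vector $\tilde a=e^{Ct}a$ thus solves a Volterra equation
$$\tilde a(t)=w(t)+\int_0^t\mathcal K(t,s)\tilde a(s)\,ds,$$
where $w$ and $\mathcal K$ are bounded and have nonnegative entries. Its unique solution is the sum of the Neumann series, all of whose terms are nonnegative. Hence $a\ge0$. □

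### 5.2 Technical lemmas in finite dimension

Let $Y:\mathbb R^n\to\mathcal H$ have columns $Y_i$, so that $S=YY^*$, and put $K=Y^*Y$. The vectors $\xi_a=\lambda_a^{-1/2}Y^*\phi_a$ are independent $N(0,I_n)$. Almost surely, $S$ has $s=\min(n,r)$ distinct positive eigenvalues $l_1>\dots>l_s$, and we set $l_k=0$ for $k>s$.

In sections 5.2 and 5.3, $r$ is finite. The eigenvectors $u_j$ of $S$ receive random signs and are completed by a uniformly random orthonormal basis of the kernel. We write
$$\hat A_{jk}=\langle Au_j,u_k\rangle,\qquad\omega_{jk}=\frac{l_j}{l_j-l_k},\qquad\omega=\omega_{q,q+1}.$$
Note that $1\le\omega_{jk}\le\omega$ for $j\le q<k$.

**Lemma 5.1** *Given $l$, the matrix $U=(\langle\phi_a,u_j\rangle)$ has law $\mu_{\alpha,l}$ with $\alpha_a=-1/\lambda_a$. Moreover, $\mathbb E\,\omega^{3/2}$ is bounded uniformly in $\Sigma$.*

**Proof** *of lemma 5.1*

When $\Sigma=I$, the matrix $U$ is Haar distributed and independent of $l$, which has the Wishart eigenvalue density (Muirhead 1982, section 3.2). Multiplying by the likelihood ratio, the joint density for general $\Sigma$ is proportional to
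$$\prod_{j\le s}l_j^{(|n-r|-1)/2}\prod_{j<k\le s}(l_j-l_k)\ \exp\Big(-\frac12\sum_{a,j}\frac{l_jU_{aj}^2}{\lambda_a}\Big).$$
This proves the first assertion.

If $q=s$, then $\omega=1$. Otherwise put $t=l_{q+1}/l_q$, and condition on $U$, on $l_1,\dots,l_q$ and on the ratios $l_k/l_{q+1}$, $k>q+1$. The density of $t$ on $(0,1)$ is $t^c(1-t)$ times a nonincreasing function, where $c\ge-1/2$ depends only on $n,r,q$. So $t$ is stochastically smaller than a Beta$(c+1,2)$ variable, for which $(1-t)^{-3/2}$ is integrable. Finally, $\omega=(1-t)^{-1}$. □

Let $Q_\rho$ be the projection onto the first $q$ eigenvectors of $H_\rho^{1/2}SH_\rho^{1/2}$.

**Lemma 5.2** *For $\rho\le1$, the increments of $\Pi_\rho$, $Q_\rho$ and $B_\rho$ between $0$ and $\rho$ have norm at most $C\rho\,\omega$, with $C$ nonrandom. Almost surely,*
$$\Pi_0'=-\sum_{j\le q<k}\omega_{jk}\hat G_{jk}\,(u_j\otimes u_k+u_k\otimes u_j),\tag{6}$$
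*and $Q_0'$ is given by (6) with $\omega_{jk}-\frac12$ in place of $\omega_{jk}$. Uniformly in the data,*
$$B_\rho=\Pi_\rho-\rho\,\Pi_\rho G\Pi_\rho+O(\rho^2).\tag{7}$$

**Proof** *of lemma 5.2*

The inner product of (1) with $u_k$ gives
$$(1-l_k/m_j)\langle v_j,u_k\rangle=-\rho\langle Gv_j,u_k\rangle .$$
For $j\le q$ the eigenvalue $l_j$ is simple, so $v_j$ can be chosen differentiable at zero with $v_j(0)=u_j$. Therefore
$$\langle v_j'(0),u_k\rangle=-\omega_{jk}\hat G_{jk},\qquad k\ne j,\tag{8}$$
which proves (6).

By the min-max principle, $m_j\ge l_q/(1+\rho\|G\|)$. Hence $1-l_k/m_j\ge\omega^{-1}-\rho\|G\|$ for $j\le q<k$. If $\rho\omega\|G\|\le1/2$, it follows that $\|(I-\Pi_0)v_j\|\le2\rho\omega\|G\|$. In that case a unit vector $\sum c_jv_j$ has $\sum c_j^2\le3/2$, so
$$\|\Pi_\rho-\Pi_0\|=\|(I-\Pi_0)\Pi_\rho\|\le C\rho\omega .$$
If $\rho\omega\|G\|>1/2$, this bound is trivial.

On the range of $\Pi_\rho$, the operator $B_\rho$ is the inverse of $\Pi_\rho(I+\rho G)\Pi_\rho$, which gives (7). The range of $Q_\rho$ is the image of the range of $\Pi_\rho$ by $(I+\rho G)^{1/2}$. Hence, uniformly in the data,
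$$Q_\rho=\Pi_\rho+\tfrac\rho2\{\Pi_\rho G(I-\Pi_\rho)+(I-\Pi_\rho)G\Pi_\rho\}+O(\rho^2),$$
and the remaining assertions follow. □

The two lemmas justify all differentiations under the expectation in section 5.3. We also need an identity. If $E$ is an orthogonal projection and $T=\sum_at_a\,\phi_a\otimes\phi_a$, then $E=E^2$ gives
$$\operatorname{tr}EF(I-E)T=\sum_{a<b}(f_a-f_b)(t_a-t_b)\langle E\phi_a,\phi_b\rangle^2.\tag{9}$$

### 5.3 Results in finite dimension

**Proof** *of theorem 3.2 for $r<\infty$*

From (6),
$$R'(0)=2\sum_{j\le q<k}\mathbb E\big\{\omega_{jk}\,\mathbb E(\hat F_{jk}\hat G_{jk}\mid l)\big\}.\tag{10}$$
Apply lemma 5.1 and theorem 3.1 with $M=F$ and $N=-G$. Each conditional expectation is nonpositive, and it is unchanged if $G$ is replaced by $T=\sum_ag_a\phi_a\otimes\phi_a$. Since $\omega_{jk}\ge1$,
$$R'(0)\le2\,\mathbb E\operatorname{tr}\Pi_0F(I-\Pi_0)T,$$
and (9) gives the first inequality in (2).

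For $a\ne b$, consider a sample spanning $\phi_a+\phi_b$ and $q-1$ other basis vectors. The map $Y\mapsto\langle\Pi_0\phi_a,\phi_b\rangle$ is continuous and nonzero at this sample. The law of $Y$ has full support, so
$$\mathbb E\langle\Pi_0\phi_a,\phi_b\rangle^2>0.\tag{11}$$
This argument also holds for $r=\infty$. There is an index $b$ with $f_1>f_b$ and $g_1<g_b$, which gives the strict inequality. □

**Proof** *of theorem 3.5*

By (7), $B_\rho^2-2B_\rho=-\Pi_\rho+O(\rho^2)$ and $\operatorname{tr}B_\rho^2=q-2\rho\operatorname{tr}G\Pi_\rho+O(\rho^2)$. Since
$$L(\rho)=\operatorname{tr}\Gamma+\mathbb E\operatorname{tr}\Gamma(B_\rho^2-2B_\rho)+\tau^2\,\mathbb E\operatorname{tr}B_\rho^2,$$
we obtain
$$L'(0)=R_\Gamma'(0)-2\tau^2\,\mathbb E\operatorname{tr}G\Pi_0,\tag{12}$$
where $R_\Gamma$ is the risk with $F=\Gamma$. The first term is nonpositive, by (10) and theorem 3.1. By sign symmetry, $\mathbb E\Pi_0$ is diagonal in the basis $(\phi_a)$. Its diagonal entries sum to $q$, and they lie in $(0,1)$ by (11). Thus $\mathbf A_2$ gives $\mathbb E\operatorname{tr}G\Pi_0>g_1+\dots+g_q$, which proves the first claim.

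Put $\Omega=\Sigma^{-1}$. As $\mathbb E(Z_i\mid Y)=(I-\tau^2\Omega)Y_i$,
$$nL_n(\rho)=\text{constant}+\mathbb E\operatorname{tr}(B_\rho^2-2B_\rho)S+2\tau^2\,\mathbb E\operatorname{tr}\Omega B_\rho S .$$
We have $\operatorname{tr}\Pi_0'S=0$, so (6) and (7) give
$$nL_n'(0)=-2\tau^2\,\mathbb E\Big\{\sum_{j\le q<k}\omega_{jk}(l_j+l_k)\hat\Omega_{jk}\hat G_{jk}+\sum_{j,k\le q}l_k\hat\Omega_{jk}\hat G_{jk}\Big\}.$$
The terms with $j\ne k$ have nonnegative expectation, by theorem 3.1 with $M=-\Omega$ and $N=-G$. The terms with $j=k$ are nonnegative. They do not all vanish almost surely, because $\mathbb E\operatorname{tr}G\Pi_0>0$. □

**Proof** *of proposition 4.1*

Formula (10) holds without $\mathbf A_2$ and depends on $G$ only through the $g_a$. Summation by parts gives
$$R'(0)=\sum_{a<r}(g_a-g_{a+1})\kappa_a,\qquad\kappa_a=4\,\mathbb E\sum_{j\le q<k}\omega_{jk}(\hat P_q)_{jk}(\hat P_a)_{jk}.$$
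These coefficients satisfy
$$|\kappa_a|\le4\sqrt q\;\mathbb E\,\omega\|\Pi_0P_a(I-\Pi_0)\|_2,\qquad\kappa_q\ge4\,\mathbb E\|\Pi_0P_q(I-\Pi_0)\|_2^2.\tag{13}$$

Take $\lambda_a=t^{q-a}$ for $a\le q$ and $\lambda_a=t^{q+1-a}/2$ for $a>q$. Let $t\to\infty$ with the $\xi_a$ fixed. For $j<q$ we have $l_j\to\infty$, while $(I-P_{q-1})Y$ stays bounded. Hence $(I-P_{q-1})u_j\to0$.

Let $E$ project $\mathbb R^n$ onto the orthogonal complement of $\xi_1,\dots,\xi_{q-1}$, and put $K_0=\xi_q\xi_q^\top+\frac12\xi_{q+1}\xi_{q+1}^\top$. Block inversion gives
$$(I+K)^{-1}\to E(I+EK_0E)^{-1}E .$$
So the $q$th eigenpair $(l_q,w_q)$ of $K$ converges, up to sign, to the leading eigenpair of $EK_0E$. The coordinates of $u_q=Yw_q/\sqrt{l_q}$ on $\phi_q,\phi_{q+1}$ then converge to a unit eigenvector of the $2\times2$ matrix $(\sqrt{\lambda_a\lambda_b}\,\xi_a^\top E\xi_b)_{a,b\in\{q,q+1\}}$. Its off-diagonal entry is almost surely nonzero.

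Therefore $\Pi_0\to P_{q-1}+u\otimes u$, where $u$ is a combination of $\phi_q$ and $\phi_{q+1}$ with two nonzero coefficients. This limit commutes with $P_a$ exactly when $a\ne q$. By (13) and lemma 5.1, $\kappa_a\to0$ for $a\ne q$, whereas $\liminf\kappa_q>0$. □

**Proof** *of proposition 4.2*

The operator $v_2\otimes v_2$ is the difference of the operators $B_\rho$ for $q=2$ and $q=1$. Lemmas 5.1 and 5.2 thus allow differentiation under the expectation, and (8) gives
$$J'(0)=2\sum_{k\ne2}\mathbb E\,\omega_{2k}\hat G_{2k}U_{22}U_{2k}.$$
By the uniform integrability in lemma 5.1, this is continuous in $\Sigma$.

At $\Sigma=I$, the matrix $U$ is Haar distributed and independent of $l$. The moment $\mathbb E\,U_{22}U_{2k}U_{a2}U_{ak}$ equals $1/15$ for $a=2$ and $-1/30$ otherwise. Writing $\eta_j=\sum_{k\ne j}\omega_{jk}$, we get
$$J'(0)=\frac{2g_2-g_1-g_3}{15}\,\mathbb E\eta_2 .$$

It remains to show that $\mathbb E\eta_2=1/2$. Put $\nu=n-2$. The unordered eigenvalues $(x,y,z)$ have density proportional to $|x-y||x-z||y-z|$ with respect to three independent $\chi^2_\nu$ laws. The product $(x-y)(x-z)$ is negative exactly when $x$ is the middle eigenvalue. Consequently
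$$\mathbb E(\eta_1-\eta_2+\eta_3)=\frac{\mathbb E^*\,x(2x-y-z)}{\mathbb E^*(x-y)(x-z)}.$$
Under $\mathbb E^*$, the variable $x$ is $\chi^2_\nu$ and $(y,z)$ are the eigenvalues of an independent standard $2\times2$ Wishart matrix with $\nu+1$ degrees of freedom. Thus $\mathbb E^*(y+z)=2(\nu+1)$ and $\mathbb E^*yz=\nu(\nu+1)$, and the ratio equals $2\nu/\nu=2$. Since $\eta_1+\eta_2+\eta_3=3$, the result follows. □

**Proof** *of proposition 4.3*

Choose the basis so that $g_2=\dots=g_r=\bar g$. The hypothesis reads $(r-1)(g_1-\bar g)>(n-2)g_1$, so that $g_1>\bar g$. Theorem 3.1 now applies with $M=\Gamma$ and $N=G$, and the first inequality in (2) is reversed. With $\theta=\angle(u_1,\phi_1)$, formula (12) gives
$$L'(0)\ge2(g_1-\bar g)\,\mathbb E(\gamma\sin^2\theta\cos^2\theta)-2\tau^2\,\mathbb E\hat G_{11}.$$
Let $\gamma\to\infty$. The leading eigenvector $w_1$ of $K$ tends to $\xi_1/\|\xi_1\|$ up to sign, and $l_1/\gamma\to\|\xi_1\|^2$. Hence $\theta\to0$ and
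$$\gamma\sin^2\theta=\frac{\gamma\tau^2}{l_1}\sum_{b>1}(\xi_b^\top w_1)^2\ \longrightarrow\ \tau^2\sum_{b>1}\frac{(\xi_b^\top\xi_1)^2}{\|\xi_1\|^4}.$$
The limit has mean $\tau^2(r-1)/(n-2)$. Fatou's lemma yields
$$\liminf_{\gamma\to\infty} L'(0)\ge2\tau^2\Big\{\frac{(r-1)(g_1-\bar g)}{n-2}-g_1\Big\}>0 .\qquad\square$$

### 5.4 Results in infinite dimension

Let $r=\infty$. The *truncated model* of order $d$ consists of the sample $P_dY$ in the span of $\phi_1,\dots,\phi_d$, with the restriction of the form $[\cdot,\cdot]$. Put
$$\Delta=l_q-l_{q+1},\qquad\Lambda=(1+l_1)^2(1+l_q^{-1})^2(1+\Delta^{-1}).$$

**Lemma 5.3** *There is $d_0$ such that $\mathbb E\Lambda^{5/4}$ is bounded uniformly over the full model and the truncated models of order $d\ge d_0$.*

**Proof** *of lemma 5.3*

In all these models, $l_1\le\|Y\|_2^2$, which has moments of all orders. Also $K\ge\lambda_{d_0}\sum_{a\le d_0}\xi_a\xi_a^\top$. So any prescribed negative moment of $l_n$ is uniformly bounded once $d_0$ is large. By Hölder's inequality, it remains to bound $\mathbb E\Delta^{-3/2}$ when $q<n$.

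The density of $(\sqrt{\lambda_a}\xi_a)_{a\le n+1}$ is at most a constant times that of $(\sqrt{\lambda_1}\xi_a)_{a\le n+1}$. An $n\times n$ Wishart matrix with $n+1$ degrees of freedom has a bounded density. Hence so does $\sum_{a\le n+1}\lambda_a\xi_a\xi_a^\top$, and so does $K$ by convolution, with a bound independent of $d$.

In spectral coordinates, Lebesgue measure on symmetric matrices contains the factor $\Delta$. Thus $\mathbb E\,\Delta^{-7/4}1_{\{l_1\le i\}}\le Ci^c$ for integers $i\ge1$, with uniform constants. Hölder's inequality gives
$$\mathbb E\Delta^{-3/2}\le\sum_{i\ge1}(Ci^c)^{6/7}\,\mathbb P(\|Y\|_2^2>i-1)^{1/7}<\infty.\qquad\square$$

We next derive an expansion common to theorems 3.2 and 3.3. In both cases $G\ne0$. Put
$$D=I-H_\rho,\qquad\tilde D=I-H_\rho^2,\qquad\varepsilon=\operatorname{tr}\Sigma D,\qquad\tilde\varepsilon=\operatorname{tr}\Sigma\tilde D .$$
Then $0<\varepsilon\le\tilde\varepsilon\le2\varepsilon$, and $\varepsilon\to0$ as $\rho\to0$. For symmetric $n\times n$ matrices define
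$$\Psi(A_1,A_2,A_3)=\operatorname{tr}\big\{(EA_2E+I-E)^{-1}EA_3E\big\},$$
where $E$ projects onto the first $q$ eigenvectors of $A_1$. When $A_1=Y^*H_\rho Y$, the range of $\Pi_\rho$ is that of $H_\rho YE$. Therefore $\operatorname{tr}F\Pi_\rho=\Psi(\mathbf K-\boldsymbol\delta)$, with
$$\mathbf K=(K,K,Y^*FY),\qquad\boldsymbol\delta=\big(Y^*DY,\ Y^*\tilde DY,\ Y^*(DF+FD-DFD)Y\big).$$

Give triples the maximum of the three operator norms. Within distance $\Delta/4$ of $\mathbf K$, the differential of $E$ is $O(\Delta^{-1})$ and $EA_2E\ge(l_q/4)E$. So $\Psi$ is smooth there and $\|d\Psi\|\le C\Lambda$. Since $0\le\operatorname{tr}F\Pi_\rho\le qf_1$, we have in all cases
$$|\operatorname{tr}F\Pi_\rho-\operatorname{tr}F\Pi_0|\le C\Lambda\|\boldsymbol\delta\|.$$

The three Gaussian operators $D^{1/2}Y$, $D^{1/2}FY$ and $F^{1/2}DY$ have expected squared Hilbert–Schmidt norms
$$n\varepsilon,\qquad n\sum_af_a^2\lambda_a\langle D\phi_a,\phi_a\rangle,\qquad n\operatorname{tr}FD\Sigma D.\tag{14}$$
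All three are $O(\varepsilon)$. By the equivalence of Gaussian moments, $\|\boldsymbol\delta\|/\varepsilon$ has bounded moments of every order. The first order Taylor remainder of $\Psi$, divided by $\varepsilon$, thus tends to zero in probability. It is uniformly integrable by lemma 5.3, and so
$$R(\rho)-R(0)=\mathbb E\,d\Psi_{\mathbf K}(\boldsymbol\delta)+o(\varepsilon).\tag{15}$$

**Proof** *of theorem 3.2 for $r=\infty$*

Here $\varepsilon\le\rho\sum_a\lambda_ag_a$. The series for $Y_i$ and $FY_i$ in the basis $(\phi_a)$ converge in mean square for the norm $(\|x\|^2+[x,x])^{1/2}$. In particular, these curves have finite roughness.

For $x,y$ of finite roughness, the spectral theorem gives
$$\langle Dx,y\rangle/\rho\to[x,y],\qquad\langle\tilde Dx,y\rangle/\rho\to2[x,y],\qquad\|Dx\|^2/\rho\to0 .$$
Hence $\boldsymbol\delta/\rho$ converges almost surely to the triple $\mathbf N$ with entries
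$$[Y_i,Y_j],\qquad2[Y_i,Y_j],\qquad[FY_i,Y_j]+[Y_i,FY_j].$$
By (15) and uniform integrability, $R'(0)=\mathbb E\,d\Psi_{\mathbf K}(\mathbf N)$.

The same formula holds in the truncated models. As $d\to\infty$, their triples $\mathbf K$ and $\mathbf N$ converge in probability to those of the full model, with bounded moments of every order. By lemma 5.3, their slopes converge to $R'(0)$. Their projections $\Pi_0$ converge almost surely. The finite dimensional inequality (2), Fatou's lemma and (11) complete the proof. □

**Proof** *of theorem 3.3*

Monotone convergence gives $\varepsilon/\rho\to\infty$. For fixed $a,b$,
$$|\langle D\phi_a,\phi_b\rangle|\le\rho\sqrt{g_ag_b}=o(\varepsilon),\tag{16}$$
and the same holds for $\tilde D$ with a factor 2.

For any $d$, the last two quantities in (14) are at most $C_d\rho+Cf_{d+1}\varepsilon$, as one sees by splitting $F$ at index $d$. Since $f_d\to0$, they are $o(\varepsilon)$. The third component of $\boldsymbol\delta/\varepsilon$ therefore tends to zero in all moments, and it can be dropped from (15).

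Next,
$$\mathbb E(Y^*DY-\varepsilon I\mid\xi_1,\dots,\xi_d)=\sum_{a,b\le d}\sqrt{\lambda_a\lambda_b}\,\langle D\phi_a,\phi_b\rangle\,(\xi_a\xi_b^\top-\delta_{ab}I).$$
By (16), $\mathbb E\operatorname{tr}V(Y^*DY-\varepsilon I)=o(\varepsilon)$ for every random matrix $V\in L^{5/4}$ depending on finitely many $\xi_a$. Such matrices are dense in $L^{5/4}$ and $Y^*DY/\varepsilon$ is bounded in $L^5$. The conclusion thus extends to all $V\in L^{5/4}$. The same argument applies to $Y^*\tilde DY-\tilde\varepsilon I$.

As $d\Psi_{\mathbf K}\in L^{5/4}$, (15) becomes
$$R(\rho)-R(0)=\varepsilon\,\mathbb E\,d\Psi_{\mathbf K}(I,0,0)+\tilde\varepsilon\,\mathbb E\,d\Psi_{\mathbf K}(0,I,0)+o(\varepsilon).$$
The first differential vanishes, because adding a multiple of $I$ to $A_1$ does not change $E$. The second equals $-\sum_{j\le q}\langle Fu_j,u_j\rangle/l_j$. It is integrable by lemma 5.3, and its mean is negative by (11). □

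### 5.5 Commuting penalties

**Proof** *of theorem 3.4*

Suppose first that $r<\infty$. The sample $H_\rho^{1/2}Y$ has the nonincreasing variances $\lambda_a/(1+\rho g_a)$. The penalty $GH_\rho$ has the nondecreasing eigenvalues $g_a/(1+\rho g_a)$. Since
$$H_{\rho+h}=H_\rho(I+hGH_\rho)^{-1},$$
$Q_{\rho+h}$ is the projection $Q_h$ for this sample and this penalty. By lemma 5.2 and theorem 3.1, the continuous function $\rho\mapsto\mathbb E\operatorname{tr}FQ_\rho$ has a nonnegative right derivative everywhere. Hence $\mathbb E\operatorname{tr}FQ_\rho\ge\mathbb E\operatorname{tr}F\Pi_0$.

Let $T=\frac12\log(I+\rho G)$, and let $E_t$ project onto the range of $e^{-tT}Q_\rho$. Then $E_0=Q_\rho$, $E_1=\Pi_\rho$ and
$$\frac d{dt}\operatorname{tr}FE_t=-2\operatorname{tr}E_tF(I-E_t)T .$$
By (9), the right side is a sum of nonnegative terms. Keeping one pair $a<b$ with $f_a>f_b$ and $g_a<g_b$, we obtain
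$$R(0)-R(\rho)\ge(f_a-f_b)\log\frac{1+\rho g_b}{1+\rho g_a}\int_0^1\mathbb E\langle E_t\phi_a,\phi_b\rangle^2\,dt .$$
For $r=\infty$, this inequality follows from the truncated models by bounded convergence. The integrand is continuous in $t$. It is positive at $t=0$, by (11) applied to $H_\rho^{1/2}Y$. □
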